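\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{titlesec}
\usepackage{hyperref}
\titleformat{\section}{\large\bfseries\sffamily}{\thesection}{1em}{}
\titleformat{\subsection}{\normalsize\bfseries\sffamily}{\thesubsection}{1em}{}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Slow astrocytic diffusion compensates weak heterogeneity in weakly depressing neural fields up to a critical delay}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
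\maketitle

\begin{abstract}
Ring models of working memory need finely tuned connectivity, since small heterogeneities make a stored bump drift. We prove that the astrocyte--neural field model of Palmer, Cihak, Avitabile and Kilpatrick can supply this tuning with no added plasticity rule. We take an analytic kernel and firing rate with a stable bump, a positive astrocytic reserve, and a sequence of trials with uniformly random cues. We work in the limit of weak depletion $\beta\to0$, with heterogeneity of order $\beta^2$, delays of order $\beta^{-2}$, and diffusion that is slow within a trial but effective over a session. Below an explicit critical delay we bound the recall error from above and below by multiples of one explicit quantity, provided that quantity is small. For an exponential firing rate and a cosine-type kernel the critical delay is infinite. Symmetric heterogeneity of relative size $\varepsilon$ with finitely many harmonics then causes a limiting error $O(\varepsilon)$ at all rescaled delays up to $\exp(c\varepsilon^{-2/3})$. With no diffusion, or with fast diffusion, the error is of order one at delay $1/\varepsilon$ whenever the heterogeneity produces any drift. A finite critical delay is sharp: at that delay, slow diffusion amplifies weak heterogeneity in the critical harmonic.

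\medskip\noindent\textbf{Relevance to Life Sciences.} Earlier proposals for keeping a memory circuit tuned add a learning rule or a target firing rate. In the regime studied here, conservation and passive transport of a synaptic resource are enough. Locations that attract the bump are active more often, lose resource to their neighbors, and become less attractive. The shape of the firing rate function decides whether this correction keeps working at long delays.

\medskip\noindent\textbf{Mathematical Content.} A phase reduction, uniform in the diffusion coefficient, couples the bump position to a heat equation. Averaging over trials gives two moment identities for each Fourier mode. We close them with a sharp inequality that holds for every flow on the circle. The resulting estimates do not require a trial to stay near its cue or the resource to approach an equilibrium.
\end{abstract}

\section{Introduction}
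\label{sec:intro}

When a primate remembers a location for a few seconds, prefrontal neurons tuned to that location keep firing, and displacements of the population activity predict the error in the animal's report~\cite{Funahashi,Wimmer}. Ring models describe this activity as a bump sustained by local excitation and broader inhibition~\cite{Amari,BenYishai,Compte}. Rotational symmetry makes every translate of the bump an equilibrium, so any location can be stored.

The need for this symmetry is a well-known weakness of the theory. Small irregularities in the connectivity replace the continuum of equilibria by a slow drift toward a few preferred locations~\cite{Zhang,Renart,KE,Sagodi}. The error then grows in proportion to the delay until the bump reaches one of them. Short-term facilitation slows this drift, while depression tends to accelerate it~\cite{Itskov,Seeholzer}. Renart, Song and Wang showed in simulations that homeostatic synaptic scaling, acting over many trials, can compensate for the heterogeneity~\cite{Renart}. Other unsupervised rules have been studied since~\cite{Federer,GuLim}. We know of no theorem that gives the error remaining after such self-tuning, or the delays for which it succeeds.

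Palmer, Cihak, Avitabile and Kilpatrick recently coupled a neural field to a conserved resource that passes between synapses and a diffusive astrocyte layer~\cite{Palmer}. For a symmetric ring with a Heaviside firing rate, they found that strong diffusion and replenishment oppose the drift instability caused by depletion. Their model has a feature that ordinary synaptic depression lacks. The total resource at a location changes only by transport, so under slow diffusion it retains a record of activity over many trials.

Here we show that this record can correct the drift caused by heterogeneity. We assume a smooth stable bump and a positive astrocytic reserve, impose uniformly random cues by resetting the activity, and take a limit of weak depletion, weak heterogeneity and slow diffusion (Section~\ref{sec:model}). Let $F_k$ be the Fourier coefficients of the uncorrected drift and let $\tau$ be the rescaled delay. The astrocytes enter through explicit real numbers $K_k$, determined by the bump and the resource parameters. Set
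\begin{equation}
B^2=\sum_{k\in\mathbb Z}\left(\frac{\tau|F_k|}{1+\tau|K_k|/2}\right)^2,
\qquad
\tau_*=\frac{2}{\max_k(-K_k)_+}\in(0,\infty].
\label{eq:B}
\end{equation}
For $\tau<\tau_*$ and $B$ sufficiently small, the root mean square recall error $\E$ satisfies
\[
\frac{B}{7}\le \E\le \frac{15B}{1-\tau/\tau_*}
\]
(Theorem~\ref{thm:main}). Each term of $B$ with $K_k\ne0$ saturates as the delay grows. The smallness condition involves $B$ and not the uncorrected error $\tau\|F\|$, so the theorem covers circuits that would otherwise lose the cue. When $\tau_*$ is finite, the bound fails at $\tau=\tau_*$ (Theorem~\ref{thm:critical}). With zero or fast diffusion there is no correction (Proposition~\ref{prop:limits}).

Several of the ideas have precedents. Tuning through activity averaged over trials is due to~\cite{Renart}. Flattening a landscape by penalizing visited states is the principle of metadynamics~\cite{Laio,Barducci}, and the signs of the Fourier coefficients of the interaction are known to govern self-interacting diffusions~\cite{BLR}. Those processes explore by thermal noise, whereas our trials are deterministic and of finite length. Our drift formula is the usual adjoint projection~\cite{KE,Itskov}, and our closing argument is modeled on the circle criterion of control theory~\cite{Zames}. What is new is the feedback that resource conservation produces, the error law, and the critical delay.

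\section{Heterogeneous Astrocyte--Neural Field Model}
\label{sec:model}

On the ring $\T=\mathbb R/2\pi\mathbb Z$ we study the system of~\cite{Palmer} with a perturbed kernel:
\begin{align}
u_t&=-u+\int_\T\bigl[w(x-x')+\beta^2h(x,x')\bigr]\,q(x',t)f(u(x',t))\,dx',\nonumber\\
q_t&=\gamma a(1-q)-\beta f(u)q,\label{eq:model}\\
a_t&=\beta f(u)q-\gamma a(1-q)+Da_{xx}.\nonumber
\end{align}
The fields $u$, $q$ and $a$ are the neural activity, the synaptic resource and the astrocytic resource. The constants $\beta,\gamma>0$ and $D\ge0$ are the rates of depletion, replenishment and diffusion. The heterogeneity is any $h\in C^2(\T^2)$ with $\|h\|_\infty\le1$. We scale it by $\beta^2$ because this turns out to be the order at which redistributed resource moves the bump.

The spatial mean of $q+a$ is conserved, and we write it as $R_{\rm tot}=1+A$. We assume $A>0$, so that astrocytes keep a reserve when all synapses are full. This differs from the choice $R_{\rm tot}=1$ in~\cite{Palmer}. The initial resources are
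\[
q(\cdot,0)=1,\qquad a(\cdot,0)=A+\beta b,
\]
where $b\in C^2(\T)$ is an arbitrary function with mean zero. Writing $w*g=\int_\T w(\cdot-x')g(x')\,dx'$, we assume throughout:
\begin{itemize}
\item[(H1)] The kernel $w$ is even and real analytic. The rate $f$ is real analytic on $\mathbb R$, with $f>0$ and $f'>0$.
\item[(H2)] There is an even solution $U=w*f(U)$ with a unique global maximum at $0$, and $U''(0)<0$. The operator $L\psi=-\psi+w*(f'(U)\psi)$ on $C^2(\T)$ has $0$ as an algebraically simple eigenvalue. The rest of its spectrum lies in $\operatorname{Re}\lambda<0$.
\end{itemize}
Hypothesis (H2) says that the ideal ring has a linearly stable bump. Examples are given in Section~\ref{sec:examples}.

The network performs consecutive trials of duration
\[
T=\tau/\beta^2,\qquad \tau>0\text{ fixed}.
\]
The cues $\theta_0,\theta_1,\dots$ are independent and, except in Section~\ref{sec:nonuniform}, uniform on $\T$. At time $t_n=nT$ the activity is set to $U(\cdot-\theta_n)$. The resources are never reset, and the system receives no other input. We will see that $u$ has a unique peak throughout each trial. Let $d_n$ be the displacement of this peak during trial $n$, followed continuously from $\theta_n$. The recall error over $N$ trials is
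\[
\E_N=\Bigl(\frac1N\sum_{n<N}\mathbb E\,d_n^2\Bigr)^{1/2}.
\]
We study the \emph{slow-diffusion limit}
\begin{equation}
\beta\to0,\qquad DT\to0,\qquad NDT\to\infty,
\label{eq:limit}
\end{equation}
with all other data fixed and no further relation among the three quantities. The symbol $\E$ denotes any limit point of $\E_N$ along a sequence satisfying~\eqref{eq:limit}. A bound on $\E$ therefore holds for $\E_N$, up to any prescribed tolerance, once $\beta$, $DT$ and $(NDT)^{-1}$ are small enough.

For real functions on $\T$ we use the notation
\[
g_k=\frac1{2\pi}\int_\T g\,e^{-ikx}dx,\qquad
\ip{g}{\tilde g}=\frac1{2\pi}\int_\T g\tilde g\,dx,\qquad
\|g\|^2=\ip gg=\sum_k|g_k|^2.
\]

\section{Construction of the slow bump dynamics}
\label{sec:reduction}

\subsection{Drift field and astrocytic feedback}
Let $r=f(U)$ be the firing profile of the bump. Let $G$ be a primitive of $r^2U'$; it is a function of $U$, so it is even and periodic. Put $\Gamma=\int_\T r'U'\,dx>0$ and define
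\begin{align}
F(\phi)&=-\frac1\Gamma\iint r'(x-\phi)\,h(x,x')\,r(x'-\phi)\,dx\,dx',\label{eq:F}\\
K_k&=\frac{2\pi k^2\,r_kG_k}{\Gamma\gamma^2A^3}.\label{eq:K}
\end{align}
The sequence $K_k$ is real and even, with $K_0=0$. We write $K$ for the corresponding Fourier multiplier. By (H1), $U$, $r$ and $G$ are analytic, and hence
\begin{equation}
|F_k|+|K_k|\le Ce^{-c|k|}
\label{eq:decay}
\end{equation}
with constants that depend only on $(w,f,U,\gamma,A)$.

The history of the bump will be recorded by an element of
\[
\Y=\{y=(y_k):\ y_0=0,\ y_{-k}=\overline{y_k},\ |y_k|\le1/|k|\}.
\]
This set is compact in the product topology. We identify $y$ with the function having these Fourier coefficients and set
\[
v_y=F-Ky.
\]
By~\eqref{eq:decay}, the map $y\mapsto v_y$ is continuous from $\Y$ to $C^2(\T)$.

\begin{proposition}\label{prop:reduction}
For all sufficiently small $\beta$, all $D\ge0$ and all cue sequences, the solution exists for all time. On each trial there is a $C^1$ phase $\phi(t)\in\mathbb R$ with
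\[
|\phi(t_n)-\theta_n|+\|u(\cdot,t)-U(\cdot-\phi(t))\|_{C^2}\le C\beta,
\qquad |\dot\phi|\le C\beta^2.
\]
Define $y(t)\in\Y$ by $y(0)=0$ and
\begin{equation}
\dot y_k=Dk^2\Bigl(\frac ik e^{-ik\phi}-y_k\Bigr),\qquad k\neq0.
\label{eq:y}
\end{equation}
Then
\begin{equation}
\int_{t_n}^{t_{n+1}}\bigl|\dot\phi-\beta^2v_{y(t)}(\phi)\bigr|\,dt\le C\bigl(\beta+e^{-Dt_n}\bigr).
\label{eq:phase}
\end{equation}
The term $e^{-Dt_n}$ can be omitted if $b=0$. The constant $C$ is independent of $\beta$, $D$, $n$ and the cues.
\end{proposition}

By (H2), the $C^2$ estimate implies that $u$ has a unique peak, located at $\phi+O(\beta)$. The rest of this section proves the proposition. Constants in this section may depend on all the fixed data, including $h$, $b$ and $\tau$.

\subsection{Stationary bumps under weak depletion}
Introduce the rescaled synaptic deficit and the rescaled total resource,
\[
p=\frac{1-q}{\beta},\qquad s=\frac{q+a-1-A}{\beta},\qquad\text{so that}\quad a=A+\beta(s+p).
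\]
Adding the two resource equations gives $s_t=D(s+p)_{xx}$, that is,
\begin{equation}
s_k(t)=e^{-Dk^2t}b_k-Dk^2\int_0^te^{-Dk^2(t-t')}p_k(t')\,dt'.
\label{eq:s}
\end{equation}
Let $\X$ be the space of real functions with $\|g\|_\X=\sup_k(1+k^2)|g_k|<\infty$. Multiplication is bounded on $\X$, rotations are isometries, and $C^2\subset\X\subset C^0$. Equation~\eqref{eq:s} gives a bound that does not involve $D$:
\begin{equation}
\|s(t)\|_\X\le\|b\|_\X+\sup_{t'\le t}\|p(t')\|_\X.
\label{eq:sbound}
\end{equation}
The pair $Z=(u,q)\in C^2\times\X$ solves
\begin{equation}
\dot Z=\mathcal G_\beta(Z)+\beta^2\xi,
\qquad
\xi=\Bigl(\int_\T h(\cdot,x')\,qf(u)\,dx',\ \gamma sp\Bigr),
\label{eq:Z}
\end{equation}
where
\[
\mathcal G_\beta(u,q)=\bigl(-u+w*(qf(u)),\ \gamma(1+A-q)(1-q)-\beta qf(u)\bigr).
\]
The map $\mathcal G_\beta$ is smooth and commutes with rotations and reflections. Local well-posedness is explained in Appendix~\ref{app:bg}.

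At $\beta=0$ the point $(U,1)$ is an equilibrium of $\mathcal G_\beta$. Its linearization is triangular, with diagonal entries $L$ and $-\gamma A$. Zero is therefore a simple eigenvalue, and its eigenvector $(U',0)$ is odd. The implicit function theorem on even functions gives equilibria $Z_\beta=(U_\beta,Q_\beta)$ with
\begin{equation}
U_\beta=U+O(\beta),\qquad Q_\beta=1-\frac{\beta r}{\gamma A}+O(\beta^2).
\label{eq:Zbeta}
\end{equation}
Here $U_\beta$ is a convolution with $w$, and $Q_\beta$ is a smooth function of $\beta f(U_\beta)$. Thus the translates $Z_{\beta,\phi}=Z_\beta(\cdot-\phi)$ depend smoothly on $(\beta,\phi)$.

Let $\mathcal L_{\beta,\phi}$ be the linearization at $Z_{\beta,\phi}$. It annihilates $\partial_\phi Z_{\beta,\phi}$. At $\phi=0$ its left null functional is
\begin{equation}
\ell_{\beta,0}(\psi,\chi)=-\frac1{\Gamma_\beta}\int_\T\Bigl[\bigl(Q_\beta f(U_\beta)\bigr)'\psi+\frac{f(U_\beta)U_\beta'}{\nu_\beta}\,\chi\Bigr]dx,
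\label{eq:ell}
\end{equation}
where $\nu_\beta=\gamma(2+A-2Q_\beta)+\beta f(U_\beta)$. One checks this using the differentiated equilibrium equations
\[
U_\beta'=w*(Q_\beta f(U_\beta))',\qquad \nu_\beta Q_\beta'=-\beta Q_\beta f'(U_\beta)U_\beta'.
\]
Let $\ell_{\beta,\phi}$ be the rotated functional, and choose $\Gamma_\beta$ so that $\ell_{\beta,\phi}(\partial_\phi Z_{\beta,\phi})=1$. Then $\ell_{\beta,\phi}$ is smooth in $(\beta,\phi)$, with $\Gamma_0=\Gamma$ and $\nu_0=\gamma A$.

Since $L+I$ is compact, (H2) gives a spectral gap. The gap persists under the $O(\beta)$ perturbation in operator norm. Hence there is $t_\circ>0$, independent of $\phi$ and of small $\beta$, such that $e^{t_\circ\mathcal L_{\beta,\phi}}$ has norm at most $1/4$ on $\ker\ell_{\beta,\phi}$.

\subsection{Projection onto the translation mode}
Near the circle of equilibria, the implicit function theorem gives coordinates
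\[
Z=Z_{\beta,\phi}+\zeta,\qquad \ell_{\beta,\phi}(\zeta)=0.
\]
We write $|\zeta|$ for the norm in $C^2\times\X$. Differentiating the constraint and using~\eqref{eq:Z}, we obtain, as long as $\xi$ is bounded,
\begin{equation}
\dot\phi=\beta^2\ell_{\beta,\phi}(\xi)+O(|\zeta|^2+\beta^2|\zeta|),
\qquad
\dot\zeta=\mathcal L_{\beta,\phi}\zeta+O(|\zeta|^2+\beta^2).
\label{eq:modulation}
\end{equation}

Put $C_p=3(1+\|r\|_\X)/(\gamma A)$. Consider the maximal time interval on which
\begin{equation}
\|p\|_\X\le C_p,\qquad |\zeta|\le\beta^{1/2}.
\label{eq:boot}
\end{equation}
On this interval $s$ and $\xi$ are bounded, by~\eqref{eq:sbound}. Also $\|f(u)\|_\X\le1+\|r\|_\X$ for small $\beta$. The equation
\[
p_t=-\gamma Ap+f(u)-\beta\bigl[f(u)+\gamma(s+p)\bigr]p,\qquad p(0)=0,
\]
then improves the first bound in~\eqref{eq:boot} to $\|p\|_\X\le 2C_p/3$.

At a reset we have $Z=Z_{\beta,\theta_n}+O(\beta)$, so $\phi(t_n)=\theta_n+O(\beta)$ and $|\zeta(t_n)|\le C\beta$. Within the trial, \eqref{eq:modulation} and~\eqref{eq:boot} give $\dot\phi=O(\beta)$. On a subinterval $[t',t'+t_\circ]$ we may therefore freeze the phase:
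\[
\dot\zeta=\mathcal L_{\beta,\phi(t')}\zeta+O(\beta^{1/2}|\zeta|+\beta^2).
\]
Variation of constants gives $|\zeta|\le C(|\zeta(t')|+\beta^2)$ on this subinterval, and $|\zeta(t'+t_\circ)|\le\frac12|\zeta(t')|+C\beta^2$. Iterating,
\begin{equation}
|\zeta(t)|\le C\beta\,\omega(t),\qquad \omega(t)=\beta+e^{-c(t-t_n)}\quad(t_n\le t<t_{n+1}).
\label{eq:zeta}
\end{equation}
This improves the second bound in~\eqref{eq:boot}. Both bounds thus hold for all time, and the solution is global. The first estimates of Proposition~\ref{prop:reduction} follow. Note that $\omega$ is $T$-periodic and that $\int_0^T\omega\,dt\le C\beta T$.

By~\eqref{eq:Zbeta} and~\eqref{eq:zeta},
\begin{equation}
p=\frac{r(\cdot-\phi)}{\gamma A}+O(\omega)\quad\text{in }\X.
\label{eq:p}
\end{equation}
Insert this in~\eqref{eq:modulation}, and replace $\ell_{\beta,\phi}$ by $\ell_{0,\phi}$ at a cost of $O(\beta)$. We get
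\begin{align}
\beta^{-2}\dot\phi&=F(\phi)-\frac1{\Gamma\gamma A^2}\int_\T G'(x-\phi)\,s(x,t)\,dx+O(\omega)\nonumber\\
&=F(\phi)+\frac{2\pi}{\Gamma\gamma A^2}\sum_k ikG_k\,s_ke^{ik\phi}+O(\omega).
\label{eq:phidot}
\end{align}
Next insert~\eqref{eq:p} in~\eqref{eq:s} and compare with~\eqref{eq:y}. For $k\ne0$,
\[
\Bigl|s_k-\frac{ikr_k}{\gamma A}\,y_k\Bigr|\le |b_k|e^{-Dt}+CDk^2\int_0^te^{-Dk^2(t-t')}\omega(t')\,dt'.
\]
The last term is $C$ times the convolution of the periodic function $\omega$ with a kernel of mass at most one. Its integral over a trial is therefore at most $C\beta T$, for every $k$ and $D$. Replacing $s_k$ by $ikr_ky_k/(\gamma A)$ in~\eqref{eq:phidot} produces $v_y(\phi)$. Since $\sum|kG_k|<\infty$ and $\beta^2T=\tau$, the errors add up to~\eqref{eq:phase}. This proves Proposition~\ref{prop:reduction}.\qed

\section{Recall error across trials}
\label{sec:error}

Define $B$ and $\tau_*$ by~\eqref{eq:B}, with $F$ and $K$ given by~\eqref{eq:F} and~\eqref{eq:K}.

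\begin{theorem}[Self-tuning]\label{thm:main}
Assume \textup{(H1)}, \textup{(H2)}, $A>0$ and uniform cues. There is $c_0>0$, depending only on $(w,f,U,\gamma,A)$, with the following property. Let $0<\tau<\tau_*$, put $\delta=1-\tau/\tau_*$, and suppose that
\begin{equation}
B\log^{3/2}(2+\tau)\le c_0\delta^2.
\label{eq:small}
\end{equation}
Then, for every initial profile $b$, the error in the slow-diffusion limit~\eqref{eq:limit} satisfies
\[
\frac B7\le\E\le\frac{15B}{\delta}.
\]
\end{theorem}

\begin{theorem}[Critical delay]\label{thm:critical}
Assume \textup{(H1)}, \textup{(H2)}, $A>0$ and uniform cues, and fix $k\ge1$. For every $\tau>0$, the error in the limit~\eqref{eq:limit} satisfies
\begin{equation}
|F_k|\le C\bigl(|1+\tau K_k/2|\,\E+\E^{3/2}\bigr).
\label{eq:critical}
\end{equation}
The constant is independent of $h$ and $b$, and locally uniform in $\tau$. In particular, if $\tau_*<\infty$ and $K_k=-2/\tau_*$, then $\E\ge c|F_k|^{2/3}$ at $\tau=\tau_*$.
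\end{theorem}

\subsection{Averaging over trials}
For a vector field $v\in C^1(\T)$ let $\Phi_t$ be its flow, lifted to $\mathbb R$. Define the forward and backward displacements
\[
e_t(x)=\Phi_t(x)-x,\qquad j_t(x)=x-\Phi_{-t}(x),
\]
and put
\[
e=e_\tau,\qquad J=\frac1\tau\int_0^\tau j_t\,dt.
\]
Thus $e$ is the recall error as a function of the cue, and $J$ is a displacement averaged over the delay. If $\theta$ is uniform, then $\Phi_t(\theta)$ has density $\partial_x\Phi_{-t}=1-j_t'$ relative to the uniform law. Therefore
\begin{equation}
\frac ik\,\mathbb E\Bigl[\frac1\tau\int_0^\tau e^{-ik\Phi_t(\theta)}dt\Bigr]=J_k,\qquad k\ne0.
\label{eq:occupation}
\end{equation}
Taking $v=v_y$, we regard $v$, $e$ and $J$ as continuous functions of $y\in\Y$.

\begin{lemma}\label{lem:average}
For each limit point $\E$ there is a probability measure on $\Y$, with expectation $\M$, such that $\E^2=\M\|e\|^2$ and, for all $k\neq0$,
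\begin{equation}
\M[J_k-y_k]=0,\qquad \M\bigl[\operatorname{Re}\overline{y_k}\,(J_k-y_k)\bigr]=0.
\label{eq:moments}
\end{equation}
\end{lemma}

\begin{proof}
Put $y^n=y(t_n)$ and $\epsilon_n=\beta+DT+e^{-nDT}$. The average of $\epsilon_n$ over $n<N$ tends to zero under~\eqref{eq:limit}. By~\eqref{eq:y}, $y_k$ changes by at most $2|k|DT$ during a trial, so $v_{y(t)}$ changes by $O(DT)$ in the supremum norm. Let $\Phi^n$ be the flow of $v_{y^n}$. Proposition~\ref{prop:reduction} and Gronwall's inequality give
\begin{equation}
\sup_{0\le t<\tau}\bigl|\phi(t_n+t/\beta^2)-\Phi^n_t(\theta_n)\bigr|\le C\epsilon_n.
\label{eq:shadow}
\end{equation}
The state $y^n$ depends only on the earlier cues, so it is independent of $\theta_n$. Write $\mathbb E_n$ for expectation conditional on those cues. Integrating~\eqref{eq:y} over the trial and using~\eqref{eq:occupation} and~\eqref{eq:shadow}, we find
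\begin{align*}
\mathbb E_n\bigl[y_k^{n+1}-y_k^n\bigr]&=DTk^2\bigl[J_k(y^n)-y_k^n+O_k(\epsilon_n)\bigr],\\
\mathbb E_n\bigl[|y_k^{n+1}|^2-|y_k^n|^2\bigr]&=2DTk^2\bigl[\operatorname{Re}\overline{y_k^n}\,(J_k(y^n)-y_k^n)+O_k(\epsilon_n)\bigr].
\end{align*}
Take expectations, sum over $n<N$, and divide by $NDT$. The left sides telescope and tend to zero. By compactness of $\Y$, the measures $N^{-1}\sum_{n<N}\operatorname{Law}(y^n)$ converge weakly along a subsequence, and the limit satisfies~\eqref{eq:moments}. Finally, \eqref{eq:shadow} gives $\mathbb E_n d_n^2=\|e(y^n)\|^2+O(\epsilon_n)$, so $\E^2=\M\|e\|^2$.
\end{proof}

\subsection{Inequalities for flows on the ring}
The map $v\mapsto J$ is strongly nonlinear when trajectories collapse onto attracting points. Part (a) of the next lemma says that it still obeys an inequality which is an equality for its linearization $J=\tau v/2$. This is why the threshold in Theorem~\ref{thm:main} is exact.

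\begin{lemma}\label{lem:flow}
Let $v\in C^1(\T)$, $\lambda=\|v'\|_\infty$ and $P=\tau\ip vJ$. Then
\begin{itemize}
\item[\textup{(a)}] $\|J\|^2\le P/2$;
\item[\textup{(b)}] $\|e\|^2\le8P$;
\item[\textup{(c)}] $\tau^2\|v\|^2\le2(1+\tau\lambda)P$;
\item[\textup{(d)}] $\|J\|\le\|e\|$ and $\tau\|v\|\le(1+\tau\lambda)\|e\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $j_t\circ\Phi_t=e_t$ and $e_t$ is periodic,
\[
\int_\T j_t^2\,dx=\int_\T e_t^2\,(1+e_t')\,dx=\int_\T e_t^2\,dx.
\]
Thus $\|j_t\|=\|e_t\|$. In one dimension $\partial_tj_t=v\circ\Phi_{-t}=v\,\partial_x\Phi_{-t}$. A change of variables then gives $\frac d{dt}\ip v{j_t}=\|v\circ\Phi_t\|^2$. Hence
\begin{equation}
P=\int_0^\tau I(t)\,dt,\qquad I(t):=\int_0^t\|v\circ\Phi_{t'}\|^2dt'\ \ge\ \frac{\|e_t\|^2}{t},
\label{eq:I}
\end{equation}
where the inequality is Cauchy--Schwarz along each trajectory.

(a) By~\eqref{eq:I} and Cauchy--Schwarz,
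\[
\|J\|\le\frac1\tau\int_0^\tau\sqrt{tI(t)}\,dt\le\frac1\tau\Bigl(\frac{\tau^2}2\Bigr)^{1/2}P^{1/2}.
\]

(b) The function $I$ is nondecreasing, so $P\ge\frac\tau2I(\frac\tau2)\ge\|e_{\tau/2}\|^2$. Write $\Phi=\Phi_{\tau/2}$ and let $\sigma>0$. Suppose that $e(x)>2\sigma$ and $e_{\tau/2}(x)\le\sigma$. Since $\Phi$ is increasing,
\[
\Phi(x+\sigma)\ge\Phi(\Phi(x))>x+2\sigma,
\]
so $e_{\tau/2}(x+\sigma)>\sigma$. The same argument applies to negative displacements. Therefore $\{|e|>2\sigma\}$ has at most twice the measure of $\{|e_{\tau/2}|>\sigma\}$. Integrating in $\sigma$ gives $\|e\|^2\le8\|e_{\tau/2}\|^2$.

(c) Along a trajectory, $|v(\Phi_t(x))|\ge e^{-\lambda t}|v(x)|$. Consequently
\[
P\ge\|v\|^2\int_0^\tau(\tau-t)e^{-2\lambda t}dt\ge\frac{\tau^2\|v\|^2}{2+2\tau\lambda}.
\]
Here we used $\int_0^1(1-t)e^{-\sigma t}dt\ge1/(2+\sigma)$, which is equivalent to $e^{-\sigma}\ge(2-\sigma)/(2+\sigma)$ for $\sigma>0$.

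(d) Trajectories are monotone, so $\|j_t\|=\|e_t\|\le\|e\|$ for $t\le\tau$. They also satisfy $|e(x)|\ge|v(x)|\int_0^\tau e^{-\lambda t}dt\ge\tau|v(x)|/(1+\tau\lambda)$.
\end{proof}

We next eliminate $\lambda$ for the fields $v=v_y$. By~\eqref{eq:decay} they satisfy $|v_k|\le Ce^{-c|k|}$, uniformly in $y$ and $h$. Choose a cutoff $m\le C\log(2+\tau)$ such that $\sum_{|k|>m}|kv_k|\le1/\tau$. Applying Cauchy--Schwarz to the modes $|k|\le m$ gives
\begin{equation}
\tau\lambda\le1+\Lambda W,\qquad W:=\tau\|v\|,\qquad \Lambda:=C_0\log^{3/2}(2+\tau),
\label{eq:Lambda}
\end{equation}
where $C_0$ depends only on $(w,f,U,\gamma,A)$. It follows that
\begin{equation}
W\le2\sqrt P+2\Lambda P
\qquad\text{and}\qquad
W\le4\|e\|+14\Lambda P.
\label{eq:W}
\end{equation}
Indeed, (c) gives $W^2\le4P+2\Lambda PW$, which implies the first bound. Part (d) gives $W\le(2+\Lambda W)\|e\|$, so $W\le4\|e\|$ if $\Lambda\|e\|\le1/2$. If instead $\Lambda\|e\|>1/2$, then (b) gives $6\Lambda\sqrt P\ge1$, and the first bound yields $W\le14\Lambda P$.

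\subsection{Proof of the error law}
We prove Theorem~\ref{thm:main} with $c_0=1/(2500\,C_0)$, so that~\eqref{eq:small} reads $\Lambda B\le\delta^2/2500$.

Split the drift as $F=F^\flat+Kg$, where
\[
F^\flat_k=\frac{F_k}{1+\tau|K_k|/2},\qquad g_k=\frac\tau2\operatorname{sgn}(K_k)F^\flat_k.
\]
Then $\tau\|F^\flat\|=B$ and $\|g\|\le B/2$. With $z=y-g$ we have $v=F^\flat-Kz$.

The two identities~\eqref{eq:moments} give $\M[\operatorname{Re}\overline{z_k}(J_k-z_k-g_k)]=0$ for $k\ne0$. Multiply by $\tau|K_k|$ and sum over $k$:
\begin{equation}
\M\bigl[\tau\ip{|K|z}{J-z-g}\bigr]=0.
\label{eq:balance}
\end{equation}
Write $|K|=K+2K^-$, where $K^-$ is the multiplier $(-K_k)_+$. Its norm is $2/\tau_*$. We estimate the integrand of~\eqref{eq:balance} in three parts. First, by Lemma~\ref{lem:flow}(a),
\[
\tau\ip{Kz}{J}=-P+\tau\ip{F^\flat}J\le-P+B\sqrt P.
\]
Second, using $|K|\ge K^-$, completing the square, and applying Lemma~\ref{lem:flow}(a) again,
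\[
2\tau\ip{K^-z}J-\tau\ip{|K|z}z\le\tau\ip{K^-J}J\le\frac{2\tau}{\tau_*}\|J\|^2\le\frac\tau{\tau_*}P.
\]
Third, $\||K|z\|=\|Kz\|=\|F^\flat-v\|$, so~\eqref{eq:W} gives
\[
-\tau\ip{|K|z}g\le(W+B)\frac B2\le B\sqrt P+\Lambda BP+\frac{B^2}2.
\]
Put $\bar P=\M P$. Adding the three estimates and using~\eqref{eq:balance} and Jensen's inequality,
\begin{equation}
\delta\bar P\le2B\sqrt{\bar P}+\Lambda B\bar P+\frac{B^2}2.
\label{eq:key}
\end{equation}
Since $\Lambda B\le\delta/2$, this gives $\delta\bar P\le4B\sqrt{\bar P}+B^2$. As $\delta\le1$, we conclude that
\[
\sqrt{\bar P}\le5B/\delta.
\]
Lemma~\ref{lem:flow}(b) now yields $\E\le\sqrt{8\bar P}\le15B/\delta$.

For the lower bound, the first identity in~\eqref{eq:moments} and $K_0=0$ give
\begin{equation}
F_k=\M v_k+K_k\,\M J_k\qquad\text{for all }k.
\label{eq:mean}
\end{equation}
Hence $\tau|F_k^\flat|\le\tau|\M v_k|+2|\M J_k|$. Take $\ell^2$ norms and use~\eqref{eq:W} and Lemma~\ref{lem:flow}(d):
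\[
B\le\M W+2\M\|J\|\le6\E+14\Lambda\bar P\le6\E+\frac{350\Lambda B^2}{\delta^2}\le6\E+\frac B7.
\]
Thus $\E\ge B/7$.\qed

\subsection{Amplification at the critical delay}
We now prove Theorem~\ref{thm:critical}. The fields $v_y$ are bounded in $C^2$, uniformly in $y$ and $h$. For $\tau$ in a compact subset of $(0,\infty)$, their flows therefore have Jacobians bounded above and below, and Lemma~\ref{lem:flow}(d) gives $\|v\|\le C\|e\|$.

We have $j_0=0$, $\partial_tj_t|_{t=0}=v$ and $\partial_t^2j_t=-(vv')\circ\Phi_{-t}$. Taylor's formula and the inequality $\|v'\|^2\le\|v\|\|v''\|$ give
\[
\Bigl|J_k-\frac\tau2v_k\Bigr|\le C\|vv'\|_{L^1}\le C\|v\|\|v'\|\le C\|v\|^{3/2}\le C\|e\|^{3/2}.
\]
Substituting in~\eqref{eq:mean},
\[
F_k=(1+\tau K_k/2)\,\M v_k+O\bigl(\M\|e\|^{3/2}\bigr).
\]
Jensen's inequality gives~\eqref{eq:critical}.\qed

\medskip
To see what this implies, expand~\eqref{eq:F} in the two-variable Fourier coefficients $h_{j,l}$ of $h$:
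\begin{equation}
F_k=\frac{4\pi^2}\Gamma\sum_j ij\,r_jr_{k-j}\,h_{j,k-j}.
\label{eq:Fk}
\end{equation}
Suppose that $K_k=-2/\tau_*<0$. Then $r_k\neq0$, so $h=\varepsilon(\cos kx+\cos kx')$ has $|F_k|$ and $B$ of order $\varepsilon$. For $\tau\le\tau_*$ near $\tau_*$, Theorem~\ref{thm:critical} gives $\E\ge c\min(\varepsilon/\delta,\varepsilon^{2/3})$. The factor $1/\delta$ in Theorem~\ref{thm:main} is therefore necessary, and no bound $\E\le CB$ holds at $\tau_*$.

\subsection{Nonuniform cues}
\label{sec:nonuniform}
The cue distribution does not have to be exactly uniform. A mild bias adds a term that is independent of the delay.

\begin{proposition}\label{prop:cues}
Let the cues have a continuous density $\varrho/2\pi$, with $0<\varrho_-\le\varrho\le\varrho_+$. Put
\[
B_\varrho=\varrho_+B+2\Bigl(\sum_{k\ne0}\frac{|\varrho_k|^2}{k^2}\Bigr)^{1/2},\qquad
\delta_\varrho=\varrho_--\varrho_+^2\,\frac\tau{\tau_*}.
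\]
If $\delta_\varrho>0$ and~\eqref{eq:small} holds for $(B_\varrho,\delta_\varrho)$, then $\E\le15\sqrt{\varrho_+}\,B_\varrho/\delta_\varrho$ in the limit~\eqref{eq:limit}.
\end{proposition}

\begin{proof}
Define
\[
J^\varrho(x)=\frac1\tau\int_0^\tau\!\!\int_{\Phi_{-t}(x)}^x\varrho(x')\,dx'\,dt,
\qquad \eta_k=\frac{i\varrho_k}k\quad(k\neq0),\qquad\eta_0=0.
\]
The right side of~\eqref{eq:occupation} becomes $J_k^\varrho+\eta_k$. Lemma~\ref{lem:average} holds with this replacement and with $\E^2\le\varrho_+\M\|e\|^2$. Thus~\eqref{eq:balance} holds with $J-z-g$ replaced by $J^\varrho-z-(g-\eta)$.

Both $J$ and $J^\varrho$ have the sign of $v$, and $\varrho_-|J|\le|J^\varrho|\le\varrho_+|J|$. Therefore $\tau\ip v{J^\varrho}\ge\varrho_-P$ and $\|J^\varrho\|^2\le\varrho_+^2P/2$. Also $\|g-\eta\|\le B_\varrho/2$. The same three estimates give~\eqref{eq:key} with $(B_\varrho,\delta_\varrho)$ in place of $(B,\delta)$, and the upper bound follows as before.
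\end{proof}

\subsection{Limiting cases}
Write $e^F$ for the displacement at time $\tau$ under the uncorrected flow $\dot\phi=F(\phi)$.

\begin{proposition}\label{prop:limits}
Let $b=0$ and let the cues be uniform. Suppose that $\beta\to0$ and that either $D=0$ or $DT\to\infty$. Then $\E_N\to\|e^F\|$ uniformly in $N$, and
\[
\frac{\tau\|F\|}{1+\tau\|F'\|_\infty}\le\|e^F\|\le\tau\|F\|_\infty.
\]
\end{proposition}

\begin{proof}
If $D=0$, then $y\equiv0$. If $D>0$, then~\eqref{eq:y} and $|\dot\phi|\le C\beta^2$ give, during trial $n$,
\[
\Bigl|y_k-\frac ike^{-ik\phi}\Bigr|\le2e^{-D(t-t_n)}+\frac{C\beta^2}D .
\]
The average of the right side over the trial is $O(1/(DT))$. Since $K_k$ is even, $\sum_{k\ne0}iK_k/k=0$. Thus the trial average of $|v_{y(t)}(\phi)-F(\phi)|$ is $O(1/(DT))$. In both cases, \eqref{eq:phase} and Gronwall's inequality give $d_n=e^F(\theta_n)+o(1)$ uniformly. The lower bound on $\|e^F\|$ is Lemma~\ref{lem:flow}(d), and the upper bound is immediate.
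\end{proof}

The case $DT\to\infty$ includes every fixed $D>0$. Diffusion of that strength erases the record of earlier trials.

\section{Examples and mechanistic interpretation}
\label{sec:examples}

\subsection{Expansive firing rates}
Take $f(u)=e^u$ and $w(x)=(-w_0+w_1\cos x)/2\pi$. Let $I_k$ denote the modified Bessel functions. For $\rho,u_0>0$, the profile $U=-u_0+\rho\cos x$ is stationary when
\[
w_0=\frac{u_0e^{u_0}}{I_0(\rho)},\qquad w_1=\frac{\rho e^{u_0}}{I_1(\rho)}.
\]
The range of $L+I$ lies in the span of $1$, $\cos x$ and $\sin x$, and $L\sin x=0$. On the span of $1$ and $\cos x$ the operator $L$ has the matrix
\[
\begin{pmatrix}-1-u_0&-u_0\vartheta\\ \rho&\rho/\vartheta-2\end{pmatrix},\qquad \vartheta=\frac{I_1(\rho)}{I_0(\rho)}.
\]
Hypothesis (H2) holds when this matrix has negative trace and positive determinant. We call such a network an \emph{exponential ring}. For example, $\rho=1$ and $u_0=2$ give $0.44<\vartheta<0.45$. The trace is then $1/\vartheta-5<0$ and the determinant is $6-3/\vartheta+2\vartheta>0$.

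Here $r=e^U$ and $G=e^{2U}/2$, so
\begin{equation}
K_k=\text{const}\cdot k^2I_k(\rho)I_k(2\rho)>0\quad(k\ne0),\qquad \tau_*=\infty.
\label{eq:Kexp}
\end{equation}

If $h$ is symmetric, meaning $h(x,x')=h(x',x)$, then $F$ is the derivative of $(2\Gamma)^{-1}\iint r(x-\phi)h(x,x')r(x'-\phi)\,dx\,dx'$. In particular $F_0=0$. The next result uses symmetry only through this fact.

\begin{corollary}\label{cor:exp}
Consider an exponential ring with uniform cues, in the limit~\eqref{eq:limit}.
\begin{itemize}
\item[\textup{(i)}] Let $h=\varepsilon h^1$, where $h^1$ is a symmetric trigonometric polynomial. There are $c,C,\varepsilon_0>0$ such that
\[
\E\le C\varepsilon\qquad\text{for all }0<\varepsilon\le\varepsilon_0\text{ and }\tau\le\exp(c\varepsilon^{-2/3}).
\]
The same holds for any network satisfying \textup{(H1)} and \textup{(H2)} that has $K_k>0$ for all $k\ne0$.
\item[\textup{(ii)}] For each $\alpha>1/2$ there is $C_\alpha$ such that, for every symmetric $h$ and every $\tau\ge1$,
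\[
\E\le C_\alpha\|h\|_\infty\,\tau^{\alpha}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
(i) By~\eqref{eq:Fk}, $F$ is a trigonometric polynomial, and $F_0=0$. Hence $B^2\le4\sum_{k\ne0}|F_k/K_k|^2\le C\varepsilon^2$ for all $\tau$. Apply Theorem~\ref{thm:main} with $\delta=1$.

(ii) The function $F$ is entire. On $|\operatorname{Im}\phi|=\sigma$, formula~\eqref{eq:F} gives $|F|\le C\|h\|_\infty e^{\sigma}\exp(2\rho\cosh\sigma)$. For $k\ge1$, shift the contour to $e^\sigma=k$. This gives $|F_k|\le\|h\|_\infty C^k/k!$. Since $I_k(\rho)\ge(\rho/2)^k/k!$, we also have $K_k\ge c^k/(k!)^2$.

Choose $1/2<\alpha'<\min(\alpha,1)$. The inequality $1+x\ge x^{1-\alpha'}$ gives
\[
\frac{\tau|F_k|}{1+\tau K_k/2}\le\|h\|_\infty\tau^{\alpha'}C^k(k!)^{1-2\alpha'},
\]
so $B\le C\|h\|_\infty\tau^{\alpha'}$. If $\|h\|_\infty\tau^\alpha$ is below a suitable constant, then~\eqref{eq:small} holds and Theorem~\ref{thm:main} applies. Otherwise we use the trivial bound $\E\le2\pi$. It holds because each $v_y$ has mean zero, and so has a zero that no trajectory can cross.
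\end{proof}

For comparison, let $F^1$ be the drift produced by $h^1$ and suppose that $F^1\neq0$. At the delay $\tau=1/\varepsilon$, Proposition~\ref{prop:limits} shows that the limiting error with zero or fast diffusion is at least $\|F^1\|/(1+\|(F^1)'\|_\infty)$, which is independent of $\varepsilon$. With slow diffusion the error of the same circuit is $O(\varepsilon)$. Part (ii) shows that for arbitrary symmetric heterogeneity the error grows at most slightly faster than the square root of the delay.

\subsection{Saturating firing rates}
The exponential form does not have to be exact. Replace it by the logistic rate $f(u)=e^u/(1+\sigma e^u)$ and keep the same kernel. For small $\sigma>0$ the bump persists by the implicit function theorem in $(u_0,\rho)$, and the $2\times2$ matrix remains stable. As $\sigma\to0$, the functions $r'$ and $G'$ converge uniformly, so $K_k$ converges to~\eqref{eq:Kexp} uniformly in $k$. Hence $\tau_*\to\infty$.

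Strong saturation gives a finite critical delay. Take the kernel $w=\cos x$ of~\cite{Palmer} and
\[
f(u)=\frac1{1+e^{-n(u-u_*)}},\qquad 0<u_*<\sqrt3/2.
\]
Let $\Delta\in(\pi/3,\pi/2)$ solve $\sin2\Delta=u_*$. Bumps $U=\rho\cos x$ correspond to fixed points of $\rho\mapsto\int_\T\cos x\,f(\rho\cos x)\,dx$. As $n\to\infty$, this map converges in $C^1$ near $\rho=2\sin\Delta$ to $2(1-u_*^2/\rho^2)^{1/2}$. The limit map fixes $2\sin\Delta$, with slope $\cot^2\Delta<1$. So for large $n$ there is a nearby bump satisfying (H2).

As $n\to\infty$, we have $r\to\mathbf 1_{|x|<\Delta}$ and $G'\to-2\sin\Delta\,\sin x\,\mathbf 1_{|x|<\Delta}$ in $L^1$. Therefore
\[
r_3\to\frac{\sin3\Delta}{3\pi}<0,\qquad G_3\to\frac{2\sin^4\Delta\cos\Delta}{3\pi}>0.
\]
Thus $K_3<0$ and $\tau_*<\infty$ for every sufficiently steep sigmoid. At $\tau_*$, weak heterogeneity of size $\varepsilon$ in a critical harmonic causes an error of at least $c\varepsilon^{2/3}$ with slow diffusion. With no diffusion it causes an error $O(\varepsilon)$.

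\subsection{Mechanistic interpretation}
The astrocytes are never told the cue or the report. They nevertheless measure the error, because uniformly spread cues make the time spent by the bump at $x$ proportional to $1-J'(x)$. Sites toward which the bump drifts are used more often. They release more resource into the astrocyte layer, and diffusion carries it away. The resulting deficit slows their recovery and weakens their pull on the bump. Averaged over trials, \eqref{eq:y} reads
\[
\dot y_k=Dk^2(J_k-y_k),\qquad v=F-Ky,
\]
which has the form of an error-driven learning rule.

The sign of $K_k$ compares two spatial profiles. The firing profile $r$ determines where resource is released. The profile $G$ determines where a change in resource affects the bump's motion. When their $k$th coefficients have the same sign, the feedback reduces the $k$th harmonic of the drift. When the signs differ, it reinforces that harmonic. Longer delays produce larger displacements and so raise the gain of the loop. For $F=0$, the averaged equation linearized at $y=0$ has growth rates $-Dk^2(1+\tau K_k/2)$, and the first of these reaches zero at $\tau_*$.

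\section{Discussion}
\label{sec:discussion}
We have shown that, in a weak-depletion limit, passive transport of a conserved resource can compensate for heterogeneity in a ring attractor. Below the critical delay and under~\eqref{eq:small}, the remaining error is determined by~\eqref{eq:B} up to absolute constants and the factor $1/\delta$. This complements~\cite{Palmer}, where strong diffusion opposes an intrinsic instability of a symmetric ring. For drift caused by heterogeneity, it is diffusion on the time scale of many trials that helps, and fast diffusion has no effect at leading order.

The results suggest two tests of the mechanism. Blocking astrocytic transport should leave an existing correction in place, since~\eqref{eq:y} freezes at $D=0$, but should prevent the circuit from adapting to new heterogeneity. The growth of systematic error should also flatten when the circuit is trained at longer delays, provided its firing rates are far from saturation. Here the delay is the same on all trials, so $\E$ describes a circuit tested at the delay it has experienced.

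Our theorems have definite limits. They are asymptotic, with $h$ and $\tau$ fixed before~\eqref{eq:limit} is taken, and we give no explicit threshold for $\beta$. They require a smooth firing rate and a positive reserve, so they do not cover the Heaviside case with $R_{\rm tot}=1$ analyzed in~\cite{Palmer}. Cues are imposed by resetting the activity, and there is no dynamic noise. The mean drift $F_0$ is never corrected, since $K_0=0$. The coefficients $\beta$, $\gamma$ and $D$ are spatially uniform; a variable $D(x)$ would couple the Fourier modes in~\eqref{eq:moments} and require a new argument.

Beyond the critical delay we prove only the lower bound~\eqref{eq:critical}. The linear instability noted above suggests that even a perfectly symmetric ring then develops preferred locations. Establishing this would connect astrocytic transport to the discrete attractors that have been proposed to protect memories from noise~\cite{KED}.

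\appendix
\section{Mathematical background}
\label{app:bg}

\subsection*{The space $\X$}
Multiplication is bounded on $\X$ because
\[
\sum_j\frac1{(1+j^2)(1+(k-j)^2)}\le\frac C{1+k^2}.
\]
The map $u\mapsto f(u)$ is smooth on $C^2(\T)$, and integration against $w$ or $h$ maps $\X$ boundedly into $C^2(\T)$. Hence $\mathcal G_\beta$ is smooth on $C^2\times\X$, and $\xi$ is a smooth function of $(Z,s)$.

\subsection*{Local well-posedness}
Suppose that $p$ is continuous in $\X$ with $p(0)=0$, and extend it by zero to negative times. The integral in~\eqref{eq:s} convolves each $p_k$ with a kernel of mass at most one, so it is continuous in $\X$. The first term of~\eqref{eq:s} is continuous in $\X$ because $k^2b_k\to0$. Thus $p\mapsto s$ is a causal affine map on continuous $\X$-valued paths, with Lipschitz constant at most one in the supremum norm.

For fixed $\beta$, equation~\eqref{eq:Z} is therefore an ordinary differential equation with a locally Lipschitz memory term. The contraction principle gives a unique solution on each trial, which continues as long as $Z$ stays bounded. The astrocyte equation holds mode by mode, and hence in the sense of distributions. The bounds~\eqref{eq:boot} and~\eqref{eq:sbound} give $a=A+O(\beta)>0$, and the synaptic equation then keeps $q$ in $(0,1]$.

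\end{document}
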